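# Assigning tasks to two time slots: treewidth lower bounds under SETH and the optimal base for planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling as many two-agent tasks as possible in two time slots is the maximum 2-edge-colorable subgraph problem. Aloisio and Mkrtchyan showed that it can be solved in time single-exponential in the width $h$ of a given tree decomposition. We study how small the base of the exponential can be, assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. For planar graphs the optimal base is $2+\sqrt2\approx3.414$: we exclude every smaller base and give a randomized algorithm that attains this one. General graphs are strictly harder. An example built from the affine plane of order four excludes every base below $2+12^{1/6}\approx3.513$, while standard dynamic programming attains base $4$. If agents can be unavailable in some time slots, then base $4$ is optimal, even for planar graphs.

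## 1. Introduction

Suppose that each task in a list needs two specified agents, that two time slots are available, and that an agent can work on only one task per slot. Take the agents as vertices and the tasks as edges. A schedule is then a pair of disjoint matchings, and a best schedule is a maximum 2-edge-colorable subgraph.

Aloisio and Mkrtchyan [3] studied the parameterized complexity of this problem. They state running times of $O(6^{2h}|V|)$ for branchwidth $h$ and $O(6^{4(h+1)/3}|V|)$ for treewidth $h$. We ask how far such bounds can be improved.

A natural dynamic program stores the set of colors present at each vertex of a bag, which suggests that the right base is $4$. However, the two colors can be exchanged along any path of a partial solution, so the states "only color 1" and "only color 2" are not independent. We show that in planar graphs these two states together are worth exactly $\sqrt2$, and that in general graphs they are worth more. For general graphs a gap between $3.513$ and $4$ remains. Table 1 lists the results.

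Section 2 defines the problems, and Section 3 discusses earlier work. Section 4 develops gadgets and a general reduction, which Section 5 uses to prove the lower bounds. Section 6 contains the algorithms, and Section 7 closes with open questions.

## 2. Problem definition

Input graphs $G=(V,E)$ are simple, but auxiliary graphs may have parallel edges. A *coloring* assigns $0$, $1$ or $2$ to every edge so that each of the colors $1,2$ appears at most once at every vertex. An edge with value $0$ is *uncolored*. The largest possible number of colored edges is denoted by $\nu_2(G)$.

**Problem 1** (Maximum 2-edge-colorable subgraph). Given $G$, find a coloring with $\nu_2(G)$ colored edges.

The following variant, in which agents may be unavailable, is solved for forests in [3, Lemma 3].

**Problem 2** (Constrained version). Given $G$ and nonempty sets $W(v)\subseteq\{1,2\}$, maximize the number of colored edges when the colors at each vertex $v$ must belong to $W(v)$.

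A vertex is *ordinary* if $W(v)=\{1,2\}$. Vertices are ordinary unless we say otherwise. A coloring is *full* if the set of colors at every vertex $v$ is exactly $W(v)$. A full coloring exists if and only if the optimum is $\frac12\sum_v|W(v)|$. For Problem 1 this means that $G$ has two disjoint perfect matchings.

Tree and path decompositions are defined as in [10] and are always supplied with the input. The notation $O^*$ hides polynomial factors. SETH [17] asserts that for every $\delta>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O^*((2-\delta)^n)$. We take it to cover bounded-error randomized algorithms. Our reductions are deterministic, so the deterministic form of SETH suffices to exclude deterministic algorithms.

Our contributions are:

- matching lower and upper bounds for Problem 1 on planar graphs;
- a strictly larger lower bound for Problem 1 on general graphs;
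- a tight lower bound for Problem 2.

**Table 1.** Bounds for a given tree decomposition of width $h$. The lower bounds hold already for path decompositions.

| Problem | Graphs | Bases excluded under SETH | Time |
|---|---|---|---|
| 1 | planar | below $2+\sqrt2$ (Theorem 1) | $O^*((2+\sqrt2)^h)$, randomized (Theorem 4) |
| 1 | all | below $2+12^{1/6}$ (Theorem 2) | $O^*(4^h)$ (Proposition 1) |
| 2 | planar, or all | below $4$ (Theorem 3) | $O^*(4^h)$ (Proposition 1) |

## 3. Motivation and related work

Problem 1 is NP-hard on cubic graphs by Holyer's theorem [16]. The study begun in [3] was continued in [1, 2, 23], which treat further parameters, more colors and weights. Problem 2 is NP-hard even on bipartite graphs of maximum degree three [24]. We know of no earlier lower bound on the base for treewidth, for either problem. The $O^*(4^h)$ algorithm is a routine use of fast subset convolution [6, 26], and we regard it as the state of the art.

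**Optimal bases.** Lokshtanov, Marx and Saurabh [22] started the study of optimal bases under SETH, and asked whether planarity allows better ones. It does not for Independent Set or Dominating Set [15]. At a coarser scale it can help, since Cycle Packing drops from $2^{\Theta(h\log h)}$ to $2^{O(h)}$ (see [4]). Problem 1 is single-exponential in both settings, and planarity lowers its base.

The closest earlier result is due to Cygan, Kratsch and Nederlof [11]. They proved that $2+\sqrt2$ is the optimal base for Hamiltonicity on path decompositions of general graphs. As in their work, our lower bounds come from identity submatrices of a matrix indexed by perfect matchings. Their matrix records whether two matchings form a single cycle, while ours records whether all cycles are even. Theorem 2 shows that their upper bound does not carry over to this condition. Amplifying one small example by a product also appears in [8, 9].

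**Borrowed techniques.** Our reduction uses the grid layout of [22], a parity version of the exclusive-or gadget of Garey, Johnson and Tarjan [14], and Lichtenstein's crossover [21]. The signs in the planar algorithm follow ideas of Kac and Ward [19] and Kasteleyn [20], and its matrices are those of Jordan and Wigner [18]. Włodarczyk [27] used Clifford algebras on tree decompositions for other problems. Our decomposition into discs is related to sphere cut decompositions [12] and to the triangulation results in [5, 7]. We prove the version that we need.

## 4. Some auxiliary results

A *gadget* is a loopless multigraph with a sequence $u_1,\dots,u_r$ of distinguished vertices, called *terminals*. The other vertices are *inner*. A coloring of a gadget is *full* if every inner vertex $v$ sees exactly the colors in $W(v)$. Its *profile* is the sequence of the color sets at the terminals. We write $\mathcal P(K)$ for the set of profiles of full colorings of $K$.

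A gadget is *planar* if it is drawn without crossings in a closed disc and meets the boundary exactly in its terminals, in their given order. Its *regions* are the components of the open disc minus the drawing.

The *status* of an edge says whether it is colored. A *condition* is any Boolean predicate of the statuses of some edges.

**Lemma 1.** *Let $K$ be a gadget with finitely many conditions. There is a gadget $K'$ whose profiles are exactly those of the full colorings of $K$ that satisfy all the conditions. All new vertices are ordinary. If $K$ is planar and the edges of each condition border a common region, then $K'$ can be chosen planar.*

*Proof.* We use three constructions.

*Links.* To link distinct edges $e$ and $f$, subdivide $e$ by $a_1,\dots,a_4$ and $f$ by $b_1,\dots,b_4$. Join $a_i$ to $b_i$ by a path, called a rung, of length $2$ for odd $i$ and length $3$ for even $i$.

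In a full coloring all rung edges are colored, since each has an end of degree two. Hence the colored pieces of $e$ are either the first, third and fifth ($e$ is *on*) or the second and fourth ($e$ is *off*). The same holds for $f$. If both are off, rungs 1 and 2 lie on a colored 7-cycle. If both are on, rungs 2 and 3 do. Both cases are impossible.

If only $e$ is on, the colored edges form a path of length $15$ between the ends of $e$, through all new vertices. This path behaves like a colored edge $e$, with $f$ uncolored. The remaining case is symmetric. Thus a link imposes precisely that exactly one of $e,f$ is colored. The end pieces of a linked edge carry its color, so further links can be attached to them. A link can be drawn along any curve in a region from $e$ to $f$.

*Variables.* Take two new vertices joined by three parallel edges, and designate an outer one of these edges. Its status can be chosen freely.

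*Clauses.* Take two concentric cycles $x_1\dots x_9$ and $y_1\dots y_9$, the first on the outside. Add the spokes $x_iy_i$ for $3\nmid i$, and designate $x_1x_2$, $x_4x_5$ and $x_7x_8$.

All edges at vertices of degree two must be colored. So in each square $x_ix_{i+1}y_{i+1}y_i$, $i\in\{1,4,7\}$, either the two spokes or the two other edges are colored. If no spokes are chosen, we get two 9-cycles. Otherwise every resulting cycle consists of two spokes and two paths of equal length, and is even. Hence the designated edges can take exactly those statuses in which at least one is uncolored.

Now express each condition as a CNF formula with existentially quantified auxiliary variables and clauses of size at most three. Here "true" means "colored". In the planar case, draw the incidence graph of the formula in the relevant region, with each original variable placed on its edge. Lichtenstein's crossover [21] removes each crossing locally. It adds variables and clauses of size at most three, and it preserves the set of assignments of the old variables that extend to satisfying ones.

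Repeat literals so that every clause has three. Replace the auxiliary variables and the clauses by the constructions above. For a positive literal, link its variable to a designated edge of the clause. For a negative literal, use two links through one extra variable. In both cases the designated edge is uncolored exactly when the literal is true. ∎

Two gadgets are *similar* if their numbers of ordinary inner vertices have the same parity and, for each $c\in\{1,2\}$, they have equally many inner vertices with $W(v)=\{c\}$.

**Lemma 2.** *Let $K_1,\dots,K_N$ be similar gadgets on the same terminals. There is a gadget $K$ with $\mathcal P(K)=\bigcup_j\mathcal P(K_j)$. It is planar if all $K_j$ are planar, and it has only ordinary vertices if all $K_j$ do.*

*Proof.* Add disjoint 2-cycles until all $K_j$ have equally many inner vertices. Identify their vertex sets, respecting $W$. Let $H$ be their edge-disjoint union, and put $F_j=E(K_j)$. We must enforce that the set of colored edges is one of the $F_j$. If planarity is not required, this is one application of Lemma 1.

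In the planar case, deform the drawings so that identified vertices coincide and the edges are in general position. Crossings then occur only between different $F_j$. Replace each crossing by two vertices joined by two parallel edges, and attach two consecutive edge ends of the crossing to each new vertex.

Update every $F_j$ to contain the pieces of its old edges, one parallel edge at each crossing that it passes through, and both parallel edges at every other crossing. This replaces edges of $K_j$ by odd paths and adds disjoint 2-cycles. So the full colorings whose set of colored edges is contained in $F_j$ give the profiles of $K_j$, provided that every edge of $K_j$ is colored in all its full colorings.

We arrange this proviso at the start. Replace each $K_j$ by the list of its spanning subgraphs formed by the colored edges of its full colorings, and subdivide every edge of these subgraphs twice. The new gadgets are similar, all their edges are forced to be colored, and the union of their profile sets is unchanged. We make the same replacement in the nonplanar case. If the list is empty, take for $K$ a gadget with an isolated inner vertex.

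We now have a planar $H$, and it remains to make all regions agree on $j$. A *bubble* on an edge $e$ is obtained by subdividing $e$ twice and tripling the middle piece. In a full coloring the two end pieces have the same value, which we regard as the value of $e$. If $e$ is colored, exactly one of the three middle edges is colored. If $e$ is uncolored, exactly two are. So exactly one middle edge has the same status as $e$. We call it *marked*. Any of the three can be the marked one.

Put $N$ bubbles in series on every edge of $H$, and call the two sides of the edge left and right. For each region $R$ of $H$, impose the condition that some index $j$ satisfies the following for every side of an edge $e$ that faces $R$:

- $e$ is colored if and only if $e\in F_j$;
- on a left side, the middle edge of bubble $i$ that faces $R$ is marked if and only if $i=j$;
- on a right side, that edge is marked if and only if $i\ne j$.

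This condition involves only edges that border $R$, so Lemma 1 applies. Suppose that the regions to the left and right of an edge used indices $j\neq j'$. Then bubble $j$ would have two marked edges, which is impossible. Hence all regions use the same $j$, and the colored edges of $H$ form $F_j$. Conversely, if they form $F_j$, the conditions prescribe exactly one marked edge per bubble and can be satisfied. ∎

A *code* on $r$ terminals is a family $(A_x,B_x)_{x\in I}$ of pairs of gadgets with two properties:

1. All $A_x$ are similar, and all $B_x$ are similar.
2. The graph obtained by identifying corresponding terminals of $A_x$ and $B_y$, as ordinary vertices, has a full coloring if and only if $x=y$.

Its *size* is $|I|$.

**Lemma 3.** *Let $b>1$. Suppose that for all large $r$ there is a code on $r$ terminals of size at least $b^r/r^{O(1)}$. Under SETH, for no $b'<b$ can the existence of a full coloring be decided in time $O^*(b'^h)$ on simple graphs with a path decomposition of width $h$. If the gadgets of the codes are planar, this holds for planar graphs. If they have only ordinary vertices, it holds for graphs with only ordinary vertices.*

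*Proof.* We may assume $b'>1$. Fix $r$ so large that $\beta=\lfloor\log_2|I|\rfloor$ satisfies $2^\beta>b'^r$. Identify $\{0,1\}^\beta$ with a subset of $I$, and let $0$ and $1$ also denote two fixed elements of $I$.

Take a CNF formula with $n>\beta$ variables and $m$ clauses. Divide the variables into $g=\lceil n/\beta\rceil$ groups of size $\beta$, adding dummy variables if needed. Form a grid of square cells with $g$ rows and $m$ columns, and place $r$ vertices on every side shared by two cells.

An *option* for cell $(i,j)$ is a triple $(x,s,s')$, where $x$ is an assignment of group $i$ and $s,s'\in\{0,1\}$. We require that $s'=1$ exactly when $s=1$ or $x$ satisfies clause $j$. We also require $s=0$ in the first row and $s'=1$ in the last. Since $g\ge2$, every cell has an option.

The gadget of an option is the disjoint union of $B_x$ on the left side of the cell, $A_x$ on the right, $B_s$ on the top and $A_{s'}$ on the bottom. Pieces on the outer boundary of the grid are omitted. The option gadgets of a cell are similar, so we can fill the cell with their union from Lemma 2. Only finitely many different cell gadgets occur, so their size is constant. If the code is planar, so is the resulting graph.

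By property 2, a full coloring exists exactly when options can be chosen so that neighboring cells agree on their common side. This means that each row uses one assignment $x$, and that in each column the bit changes from $0$ to $1$. Such a choice exists exactly when the formula is satisfiable.

To make the graph simple, replace each edge $uv$ by edges $up$ and $p'v$ and a new copy of $K_4$ minus the edge $pp'$. The four new vertices have degree three, so each sees all of $0,1,2$. This forces $up$ and $p'v$ to have the same value, and every value is possible. Planarity is preserved.

Order the cells column by column, from top to bottom. The bag of a cell contains its own vertices, the right sides of the cells above it, and the left sides of the cells below it. These bags form a path decomposition of width $rg+O(1)$. An $O^*(b'^h)$ algorithm would therefore decide satisfiability in time $O^*((b'^{r/\beta})^n)$. Since $b'^{r/\beta}<2$, this contradicts SETH. ∎

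## 5. Lower bounds

A *labeled matching* is a perfect matching of a finite set of points with a label in $\mathbb F_2$ on each pair. Two labeled matchings on the same points form a disjoint union of cycles, where a common pair counts as a cycle. A cycle is *odd* if its labels sum to $1$.

A *system* is a family of pairs $(M_x,M'_x)$ of labeled matchings on the same points such that $M_x\cup M'_y$ has no odd cycle if and only if $x=y$.

**Lemma 4.** *Let $1\le\alpha\le2$ and $\kappa>0$. Suppose that for every even $s\geq 0$ there is a system of size at least $\kappa\alpha^s$ on the points $1,\dots,s$. Then for every $r$ there is a code on $r$ terminals, with only ordinary vertices, of size at least $\kappa(2+\alpha)^r/4$. Its gadgets are planar if all the matchings are noncrossing.*

*Proof.* Let $D\in\{0,1,2\}^r$ have an even number of ones, and let $M$ be a labeled matching of the terminals $u_i$ with $D_i=1$. Define a gadget $\Gamma(D,M)$ as follows. Join each pair of $M$ by a path of length $2$ if its label is $0$, and of length $3$ if its label is $1$. Attach a 2-cycle to each $u_i$ with $D_i=2$. The gadget is planar if $M$ is noncrossing.

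Every edge has an inner end of degree two, so a full coloring colors all edges. Hence gluing $\Gamma(D,M)$ to $\Gamma(2-D',M')$ gives a graph with a full coloring exactly when $D=D'$ and $M\cup M'$ has no odd cycle.

For every $D$ and every member $x$ of the system on its ones, take the pair $(\Gamma(D,M_x),\Gamma(2-D,M'_x))$. These pairs satisfy property 2, and their number is at least
$$\kappa\sum_{s\text{ even}}\binom rs2^{r-s}\alpha^s=\kappa\,\frac{(2+\alpha)^r+(2-\alpha)^r}{2}\ge\frac\kappa2(2+\alpha)^r .$$
Keep at least half of the pairs so that their first gadgets are similar. Their second gadgets are then similar too, because each glued pair has a perfect matching and so has even order. ∎

**Theorem 1.** *Under SETH, for no $\varepsilon>0$ can one decide whether $\nu_2(G)=|V|$ in time $O^*((2+\sqrt2-\varepsilon)^h)$, given a planar graph $G$ and a path decomposition of width $h$.*

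*Proof.* For $x\in\mathbb F_2^{s/2}$, let $M_x=M'_x$ consist of the pairs $\{2i-1,2i\}$ with labels $x_i$. This is a noncrossing system of size $(\sqrt2)^s$. Apply Lemmas 4 and 3. ∎

Crossing matchings allow larger systems. Call a system *balanced* if the labels of each of its matchings sum to $0$. On eight points, the construction above gives a balanced system of size $8$. The next example has size $12$.

**Lemma 5.** *There is a balanced system of size $12$ on $8$ points.*

*Proof.* The points are a left and a right copy of the field $\mathbb F_4$. We write $(u,v)$ for the pair joining $u$ on the left to $v$ on the right. The trace $\operatorname{tr}(z)=z+z^2$ is an additive map onto $\mathbb F_2$ with kernel $\{0,1\}$. For $a\in\mathbb F_4\setminus\{0\}$ and $b\in\mathbb F_4$, define:

- $M_{a,b}$: the pairs $(u,v)$ with $v=au+b$, labeled $\operatorname{tr}(uv)$;
- $M'_{a,b}$: the pairs $(u,v)$ with $v=au+b+a^2$, labeled $1+\operatorname{tr}(uv)$.

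The labels of each matching sum to $0$, because $\sum_uu=\sum_uu^2=0$ and there are four pairs.

Consider $M_{a,b}\cup M'_{a',b'}$. If $a\ne a'$, the two lines intersect. The matchings then share a pair with different labels, which is an odd cycle.

Let $a=a'$ and put $\delta=b+b'+a^2$. If $\delta=0$, then $b\ne b'$, and the matchings again share a pair with different labels. If $\delta\neq0$, the union consists of two 4-cycles. Each has left points $u,\,u+\delta/a$ and right points $v,\,v+\delta$ for some $u,v$. The two added ones cancel, so its label sum is
$$\operatorname{tr}\big((u+u+\delta/a)(v+v+\delta)\big)=\operatorname{tr}(\delta^2/a).$$
This vanishes exactly when $\delta^2=a$. That is equivalent to $\delta=a^2$, and hence to $b=b'$. ∎

**Lemma 6.** *Balanced systems of sizes $N_1,N_2$ on $s_1,s_2\ge2$ points yield a balanced system of size $N_1N_2$ on $s_1+s_2-2$ points.*

*Proof.* Take the point sets disjoint and fix a point $p_i$ in the $i$-th. For matchings $M$ and $L$ on the two sets, obtain $M*L$ by deleting $p_1,p_2$ and pairing their former partners. The new pair receives the sum of the two deleted labels. Consider the pairs $(M_x*L_y,\;M'_x*L'_y)$. All their label sums are $0$.

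The cycles of $(M_x*L_y)\cup(M'_{x'}*L'_{y'})$ are those of $M_x\cup M'_{x'}$ and $L_y\cup L'_{y'}$, except that the cycles through $p_1$ and $p_2$ merge and their label sums add. If $x=x'$ and $y=y'$, no cycle is odd.

If $x\ne x'$, then $M_x\cup M'_{x'}$ has an odd cycle. By balance it has at least two. One of them avoids $p_1$ and survives. The case $y\ne y'$ is symmetric. ∎

**Theorem 2.** *Under SETH, for no $\varepsilon>0$ can one decide whether $\nu_2(G)=|V|$ in time $O^*((2+12^{1/6}-\varepsilon)^h)$, given a graph $G$ and a path decomposition of width $h$.*

*Proof.* Lemmas 5 and 6 give systems of size $12^t$ on $6t+2$ points for every $t\ge0$. Adding the same new pair with label $0$ to all matchings preserves a system. So every even $s$ admits a system of size at least $12^{s/6-1}$. Apply Lemmas 4 and 3. ∎

**Theorem 3.** *Under SETH, for no $\varepsilon>0$ can Problem 2 be solved in time $O^*((4-\varepsilon)^h)$, given a planar graph and a path decomposition of width $h$.*

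*Proof.* Let $T=(T_1,\dots,T_r)$ with $T_i\subseteq\{1,2\}$. Build $A_T$ by attaching to $u_i$, for each $c\in T_i$, a pendant vertex $v$ with $W(v)=\{c\}$. Then $\mathcal P(A_T)=\{T\}$. Let $B_T$ be the same gadget for the complementary sets. These planar gadgets satisfy property 2.

Keep a largest class of sequences $T$ that agree in the number of occurrences of each color. This gives a code of size at least $4^r/(r+1)^2$, and Lemma 3 applies. ∎

**Remark 1.** Listing the edges in the order of a path decomposition of width $h$ gives a branch decomposition of width at most $h+1$. So Theorems 1–3 also hold for branchwidth. In particular, under SETH the base $36$ of [3] cannot be lowered below $2+12^{1/6}$.

## 6. Dynamic programming algorithms for treewidth

### 6.1. An algorithm for general graphs

Use a nice tree decomposition with introduce-edge nodes [10]. For a bag $X$ and a set $S\subseteq X\times\{1,2\}$, store the largest number of colored edges introduced so far, subject to $W$ and to the requirement that color $c$ appears at $v\in X$ exactly when $(v,c)\in S$.

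Introduce and forget nodes take polynomial time per entry. A join node is a max-sum subset convolution on at most $2h+2$ elements, with finite values at most $|V|$. It takes time $O^*(2^{2h+2})$ by [6]. This gives the following.

**Proposition 1.** *Problems 1 and 2 can be solved in time $O^*(4^h)$, given a tree decomposition of width $h$.*

### 6.2. A faster algorithm for planar graphs

Let $G$ be planar, and assume $|V|\ge3$ and $h\ge2$. The algorithm stores degrees instead of colors. Planarity lets us express the parity of a cycle by local signs. The signs of paths with $s$ ends in total can then be kept in a vector of dimension $2^{s/2}$.

**Cutting the graph into discs.** We regard the plane as part of the sphere.

**Lemma 7.** *In polynomial time one can find a loopless plane multigraph $G^+\supseteq G$ on $V$, a face $f_0$, and a rooted binary tree of closed discs bounded by cycles of $G^+$, such that:*

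1. *every face of $G^+$ is bounded by a 3-cycle, and the edges of $G$ are straight and not horizontal;*
2. *the root is the complement of $f_0$, and the leaves are the closures of the other faces;*
3. *each non-leaf disc, with boundary $C$, is cut into its two children by a path $Q$ with $|V(C)\cup V(Q)|\le h+1$.*

*Proof.* Join the components of $G$ by bridges, which does not increase the width. Suppose that $v$ is a cut vertex, and write the graph as a union of two connected graphs, each with an edge, that share only $v$. Choose an edge $vx$ in the first and an edge $vy$ in the second, and add $xy$. The graph stays planar. Restrict the decomposition to each of the two graphs, join the restrictions through a bag $\{v,x,y\}$, and discard redundant bags. The width remains at most $h$. After $O(|V|)$ steps the graph is 2-connected.

Draw it with straight, non-horizontal edges [13]. Every face is bounded by a cycle. The pairs of vertices that share a bag form a chordal graph. So a face of length at least four has two nonconsecutive vertices in a common bag. Join them by a curve in that face, even if this creates parallel edges. Repeating this gives $G^+$, with a tree decomposition $(T,\{X_t\})$ of width at most $h$.

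Choose any face $f_0$. Its three vertices lie in one bag. It now suffices to prove the following: if a disc $\Delta$ is not a face and its boundary $C$ lies in a bag, then some path $Q$ cuts $\Delta$ with $V(C)\cup V(Q)$ in a bag.

Take an edge $uv$ of $C$ and the face $uva$ on it inside $\Delta$. Among the nodes $t$ with $V(C)\subseteq X_t$, choose one nearest to the subtree of bags containing $a$.

Suppose that $a\in X_t$. If $a\notin V(C)$, take $Q=uav$. Otherwise one of the sides $ua,va$ of the face is a chord of $C$, and we take that side.

Suppose that $a\notin X_t$, so $a$ lies in the interior of $\Delta$. Let $t'$ be the next node toward the bags containing $a$. By the choice of $t$, some $x\in V(C)$ is missing from $X_{t'}$. Thus $S=X_t\cap X_{t'}$ separates $a$ from $x$.

The vertices $a$ and $x$ lie in different faces of $G^+[S]$. Otherwise some curve between them avoids $G^+[S]$. Every edge that it crosses has an end outside $S$, and the vertices of each triangle are pairwise adjacent. This would give a walk from $a$ to $x$ that avoids $S$.

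Hence some cycle $C'$ of $G^+[S]$ has $a$ and $x$ on different sides. It meets the interior of $\Delta$. It also shares at least two vertices with $C$. Otherwise $C-V(C')$ would be connected and would contain both $x$ and one of the neighbors $u,v$ of $a$. So $C'$ contains a path $Q$ through the interior of $\Delta$ with distinct ends on $C$, and $V(C)\cup V(Q)\subseteq X_t$.

A suitable path can be found by graph search within $X_t$. The number of cuts is less than the number of faces, which is $O(|V|)$. ∎

**Signs.** Consider a multigraph with oriented edges and a linear order of the half-edges at each vertex. Traverse a path or a cycle. An edge has sign $+1$ if it is traversed forward, and $-1$ otherwise. A vertex that we pass through has sign $+1$ if the arriving half-edge precedes the leaving one, and $-1$ otherwise. The sign of the path or cycle is the product of all these signs.

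Reversing the traversal changes the sign of a path and preserves the sign of a cycle. A cycle is *good* if its sign is $-1$, and *bad* otherwise.

**Lemma 8.** *At each vertex of $G$, order the half-edges counterclockwise, starting anywhere. One can then orient $G$ so that a cycle is good if and only if its length is even.*

*Proof.* First order the half-edges by their angles in $(0,2\pi)$, and orient all edges upward. Traverse a cycle of length $\ell$, and denote its signs by $\epsilon_v$ and $\epsilon_e$. Let $\alpha_v$ and $\beta_v$ be the angles of the arriving and leaving half-edges at $v$, both viewed as pointing away from $v$.

The turning angle at $v$ is $\beta_v-\alpha_v-\pi\epsilon_v$. For an edge $e$ traversed from $v$ to $w$, we have $\alpha_w=\beta_v+\pi\epsilon_e$. The turning angles of a simple polygon sum to $\pm2\pi$, so
$$\sum_v\epsilon_v+\sum_e\epsilon_e=\pm2 .$$
Hence $\ell\pm1$ of these $2\ell$ signs are negative, and the cycle has sign $(-1)^{\ell+1}$.

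Moving the first half-edge at a vertex to the last position, and reversing its edge, preserves the sign of every cycle. Such moves give any choice of starting points. ∎

**Closing the paths.** A *free clique* on a vertex set consists of a loop at each vertex and two oppositely oriented *twin* edges between any two vertices. We extend $G$ to a multigraph $G^*$, which need not be planar.

Add a vertex $z_\Delta$ for each disc $\Delta$ of Lemma 7. Assign each edge of $G$ to an incident face other than $f_0$. Define edge sets $P_\Delta$ as follows.

- If $\Delta$ is a face, $P_\Delta$ consists of its assigned edges and a new free clique on its three corners and $z_\Delta$.
- If $\Delta$ has children $\Delta_1,\Delta_2$, then $P_\Delta=(P_{\Delta_1}\cup P_{\Delta_2})\cup L_\Delta$, where $L_\Delta$ is a new free clique on $z_\Delta,z_{\Delta_1},z_{\Delta_2}$.

The edge set of $G^*$ is $P_\Delta$ for the root $\Delta$. It is assembled from sets of constant size by $O(|V|)$ unions of two disjoint sets, which we call *merges*.

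We next order the half-edges. Around $v\in V$, the faces of each disc form a cyclic interval, and any two of these intervals are nested or disjoint. Cut the cyclic order at an end of a maximal nonempty proper interval. Every disc now gives a linear interval. List the half-edges at $v$ face by face, keeping those of $G$ in counterclockwise order.

At $z_\Delta$, list the half-edges of $P_\Delta$ first. Everywhere, keep twins consecutive. Orient $G$ by Lemma 8, and orient each loop so that it is good.

For an edge set $P$, let $\partial P$ be the set of vertices incident with edges both in and outside $P$. Every merge of sets $P_1,P_2$ has three properties.

- **(M1)** $|\partial P_1\cup\partial P_2|\le h+4$.
- **(M2)** At most two vertices of $\partial P_1\cap\partial P_2$ lie in $\partial(P_1\cup P_2)$.
- **(M3)** At each common vertex, all half-edges of one set precede all half-edges of the other.

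Property (M1) holds because $\partial P_\Delta$ contains only $z_\Delta$ and boundary vertices of $\Delta$. In (M2), the only possible vertices are the ends of the cutting path $Q$. Property (M3) follows from the chosen orders.

A 2-factor of $G^*$ may contain loops and 2-cycles. We call it *good* if all its cycles are good.

**Lemma 9.** *The largest number of edges of $G$ in a good 2-factor of $G^*$ is $\nu_2(G)$.*

*Proof.* The edges of $G$ in a good 2-factor form paths and good cycles. The cycles are even by Lemma 8, so these edges can all be colored.

Conversely, let $F\subseteq E$ consist of disjoint paths and even cycles. Assign each vertex of degree one in $F$ to an incident face other than $f_0$. Call a disc *odd* if its faces have received an odd number of vertices. The root is not odd.

In each face $\Delta$, use free edges to pair up the assigned vertices, together with $z_\Delta$ if $\Delta$ is odd. Among a non-leaf disc $\Delta$ and its two children, either none or two are odd. In the second case, join the two corresponding vertices by an edge of $L_\Delta$.

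All degrees are now $0$ or $2$. Cover the vertices of degree $0$ by loops. Any bad cycle contains a free edge, but not its twin. Exchanging this edge for its twin makes the cycle good. ∎

**Vectors for directed matchings.** Let $s$ be even, and call $1,\dots,s$ *ports*. Put
$$\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_y=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\qquad \sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
On $(\mathbb C^2)^{\otimes s/2}$, define
$$\gamma_{2j-1}=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I^{\otimes(s/2-j)},\qquad \gamma_{2j}=\sigma_z^{\otimes(j-1)}\otimes\sigma_y\otimes I^{\otimes(s/2-j)} .$$
These matrices square to the identity and anticommute in pairs. Each can be applied to a vector in time $2^{s/2}s^{O(1)}$.

A nonzero vector $\psi$ *represents* a directed perfect matching $M$ of the ports if $\gamma_a\gamma_b\psi=\mathrm i\psi$ for every arc $(a,b)$ of $M$. For $s=0$, this just means that $\psi$ is a nonzero scalar. We use four facts.

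- **(V1)** The basis vector $e_{0\dots0}$ represents $\{(1,2),(3,4),\dots\}$, since $\sigma_x\sigma_y=\mathrm i\sigma_z$.
- **(V2)** If $\psi,\varphi$ represent $M_1,M_2$, then $\psi\otimes\varphi$ represents their disjoint union, with the ports of $M_1$ listed first.
- **(V3)** If $\psi$ represents $M$, then $\gamma_a\psi$ represents $M$ with the arc at $a$ reversed.
- **(V4)** If $\psi$ represents $M$ and $a\neq b$, then $(\gamma_a-\gamma_b)\psi$ represents $M$ with the ports $a,b$ exchanged.

For (V4), put $R=\gamma_a-\gamma_b$ and let $\pi$ be the transposition of $a$ and $b$. Then $R^2=2I$ and $R\gamma_c=-\gamma_{\pi(c)}R$ for every port $c$. By (V1) and (V4), every directed matching has a representing vector over $\mathbb Z[\mathrm i]$.

The sign of a path or cycle of arcs is $-1$ raised to the number of arcs traversed backward. As before, a cycle is good if its sign is $-1$.

**Lemma 10.** *Let $S_1,S_2$ be disjoint ordered sets of ports, of even sizes $s_1,s_2$. Let $J$ be a set of $j$ disjoint arcs between $S_1$ and $S_2$, and fix an order of the ports not covered by $J$. There is a bilinear map $B$ over $\mathbb Z[\mathrm i]$ such that, whenever $\psi,\varphi$ represent matchings $M_1,M_2$ of $S_1,S_2$:*

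- *$B(\psi,\varphi)=0$ if $M_1\cup M_2\cup J$ has a bad cycle;*
- *otherwise $B(\psi,\varphi)$ represents the matching that joins the ends of each maximal path, in the direction in which that path has sign $+1$.*

*Up to a factor polynomial in $s_1+s_2$, the map can be evaluated with $2^{(s_1+s_2-j)/2}$ ring operations.*

*Proof.* We first process one arc $(a,b)$ of $J$. Let $\chi$ represent a matching $M$, and put $\Pi_{ab}=I-\mathrm i\gamma_a\gamma_b$. This is twice the projection onto the $\mathrm i$-eigenspace of $\gamma_a\gamma_b$.

If $(a,b)\in M$, a good cycle closes and $\Pi_{ab}\chi=2\chi$. If $(b,a)\in M$, a bad cycle closes and $\Pi_{ab}\chi=0$.

Otherwise let $a',b'$ be the partners of $a,b$. Write $\gamma_{a'}\gamma_a\chi=\mathrm i\epsilon\chi$ and $\gamma_b\gamma_{b'}\chi=\mathrm i\epsilon'\chi$. The path $a'abb'$ has sign $\epsilon\epsilon'$. The vectors $\chi$ and $\gamma_a\gamma_b\chi$ have opposite eigenvalues for $\gamma_{a'}\gamma_a$, so $\Pi_{ab}\chi\ne0$. The operator
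$$\gamma_{a'}\gamma_a\gamma_b\gamma_{b'}=(\gamma_a\gamma_b)(\gamma_{a'}\gamma_{b'})$$
commutes with $\Pi_{ab}$ and has eigenvalue $-\epsilon\epsilon'$ on $\chi$. Hence $\gamma_{a'}\gamma_{b'}$ has eigenvalue $\mathrm i\epsilon\epsilon'$ on $\Pi_{ab}\chi$. All other arcs are unaffected. Thus $\Pi_{ab}$ replaces the path by one arc of the same sign, and leaves $(a,b)$ as a separate arc.

It remains to process all of $J$ and delete its ports, without forming $\psi\otimes\varphi$. Reversing an arc of $J$ together with the adjacent arc of $M_1$ preserves the signs of all cycles and maximal paths. So by (V3) we may direct $J$ from $S_1$ to $S_2$.

Put $q=\lfloor j/2\rfloor$. By (V4), we may assume that the $k$-th last port of $S_1$ is joined to the $k$-th port of $S_2$, for $k=1,\dots,2q$.

The two innermost arcs involve only the last tensor factor of $\psi$ and the first tensor factor of $\varphi$. On these two factors, the product of their operators is
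$$(I+\sigma_x\otimes\sigma_x)(I-\sigma_y\otimes\sigma_y)=2\Phi\Phi^{\mathsf T},\qquad \Phi=e_{00}+e_{11}.$$
Since $(\sigma_z\otimes\sigma_z)\Phi=\Phi$, deleting the resulting factor $\Phi$ preserves the equations of all remaining arcs. Doing this $q$ times gives, up to a nonzero constant, the vector
$$\chi(x,y)=\sum_{u\in\{0,1\}^q}\psi(x,u)\,\varphi(u^{\mathrm{rev}},y),$$
where $u^{\mathrm{rev}}$ is $u$ reversed. Direct evaluation takes $O(2^{(s_1+s_2)/2-q})$ operations.

If one arc of $J$ remains, use (V4) to make it the last pair of ports. Its operator is then $I+\sigma_z$ on the last factor. So we keep the coordinates whose last bit is $0$ and delete that bit. Finally, we sort the remaining ports by (V4). ∎

**The tables.** Let $m=|E(G^*)|$. Give each edge $e$ an independent uniform weight $w(e)\in\{1,\dots,2m\}$, and add $2m^2+1$ to the weight of each edge of $G$. By Lemma 9, every heaviest good 2-factor contains $\nu_2(G)$ edges of $G$.

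The isolation lemma [25] states that a nonempty family of subsets of an $m$-element set has a unique heaviest member with probability at least $1/2$, under independent uniform weights from $\{1,\dots,2m\}$. Apply it to the good 2-factors with $\nu_2(G)$ edges of $G$. It shows that the heaviest good 2-factor is unique with probability at least $1/2$.

Let $P$ be a set that occurs in the assembly of $G^*$, and let $d:\partial P\to\{0,1,2\}$. Define $\mathcal F(P,d)$ as the family of sets $F\subseteq P$ that have degrees $d$ on $\partial P$, have degree $2$ at all other vertices incident with $P$, and contain no bad cycle.

The paths of such an $F$, each directed so that its sign is $+1$, define a directed matching of $d^{-1}(1)$. We order these ports by a fixed order of the vertices. For an indeterminate $\lambda$, we compute a vector of the form
$$\Psi(P,d)=\sum_{F\in\mathcal F(P,d)}\lambda^{w(F)}\psi_F, \tag{1}$$
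where each $\psi_F$ represents the matching of $F$. Functions $d$ with an odd number of ones are skipped, since their families are empty. For the initial sets of constant size, we compute (1) by enumeration.

For a merge of $P_1$ and $P_2$, consider all pairs $d_1,d_2$ whose sum is at most $2$ at every common vertex and exactly $2$ at those that leave the boundary. At each vertex with $d_1=d_2=1$, put an arc of $J$ between its two ports. Direct it from the set whose half-edges come first.

By (M3), this arc gives the correct vertex sign, whichever edges the partial solutions use. Add $B(\Psi(P_1,d_1),\Psi(P_2,d_2))$ to the entry of $P_1\cup P_2$ with the resulting degrees. By bilinearity and Lemma 10, pairs of partial solutions that close a bad cycle contribute zero. Every other pair contributes a representing vector of its union, with the correct weight. So (1) is preserved.

We now bound the time of a merge. Up to a polynomial factor, a pair $d_1,d_2$ costs $(\sqrt2)^s$ operations, where $s$ counts the vertices at which $d_1$ or $d_2$ equals $1$. We sum this cost vertex by vertex.

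- A vertex in only one boundary has the choices $0,1,2$, and contributes a factor $2+\sqrt2$.
- A common vertex that leaves the boundary has the choices $(0,2),(1,1),(2,0)$, and also contributes $2+\sqrt2$.
- By (M2) there are at most two other vertices, and they contribute a constant.

By (M1), a merge takes $O^*((2+\sqrt2)^h)$ operations in $\mathbb Z[\mathrm i][\lambda]$.

All degrees in $\lambda$ are polynomially bounded. The sum of the absolute values of all coefficients of a merged table is at most $2^{O(h)}$ times the product of the corresponding sums for its two inputs. So the coefficients have $O(h|V|)$ bits, and each ring operation takes polynomial time.

At the root the boundary is empty. There, (1) is a polynomial to which every good 2-factor $F$ contributes a nonzero multiple of $\lambda^{w(F)}$. If the heaviest good 2-factor is unique, its term cannot cancel, so its weight is the degree of the polynomial.

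To recover its edges in $G$, repeat the computation with the same weights while forbidding one edge at a time. The degree drops exactly for the edges of that 2-factor. We have proved the following.

**Theorem 4.** *Given a planar graph and a tree decomposition of width $h$, a randomized algorithm solves Problem 1 in time $O^*((2+\sqrt2)^h)$ with probability at least $1/2$.*

Repeating the algorithm and keeping the best valid coloring makes the error probability exponentially small.

## 7. Conclusion and future work

Under SETH for randomized algorithms, the treewidth bound of [3] can be improved to base $2+\sqrt2$ on planar graphs, and no further. On general graphs that base is out of reach, because of the eight-point example in Lemma 5. With unavailable agents, the optimal base is $4$ in both settings.

We have not determined the optimal base for Problem 1 on general graphs.

**Question 1.** Can Problem 1 be solved on all graphs in time $O^*((4-\varepsilon)^h)$ for some $\varepsilon>0$?

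The lower bound could be raised by a finite search. By Lemmas 3, 4 and 6, a balanced system of size $N$ on $s$ points, with $12^{(s-2)/6}<N\le 2^{s-2}$, would raise it to $2+N^{1/(s-2)}$.

Randomness enters Theorem 4 only to prevent cancellation at the root.

**Question 2.** Can base $2+\sqrt2$ be attained deterministically on planar graphs?
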